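# Optimal Depth of Invariant Graph Networks for Spectral Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant graph networks of order two (2-IGNs) can approximate spectral graph neural networks arbitrarily well. For a filter with $s$ bounded derivatives, the known construction has error $O(T^{-s})$ at depth $T$. We determine the optimal error, at unrestricted width and up to constant factors. It is $T^{-3s/2}$ on graphons with degrees bounded below, and $T^{-3s}$ on Lipschitz graphons. On graphs with $n$ nodes and minimum degree $cn$, for depths up to a constant fraction of $n$, it is
$$\Big(\tfrac1T\min\Big\{1,\ \tfrac1{\sqrt{cT}},\ \tfrac{\log(2+n/T)}{cT}\Big\}\Big)^s .$$
The lower bounds also hold for message passing with virtual nodes and self-attention. On Lipschitz graphons and on dense graphs of polynomial size, the optimal networks beat every Krylov method by a polynomial factor, although the target is linear in the signal. The main tool is an entropy bound on how fast color refinement becomes nearly stable.

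## 1 Introduction

An Invariant Graph Network (IGN) [3] alternates permutation equivariant linear maps on tensors with entrywise nonlinearities. Cai's thesis [1, Chapter 2], based on [2], studies IGNs on graphons. It proves convergence for a subclass called IGN-small, and shows that 2-IGNs in this subclass approximate every spectral GNN.

That proof simulates one multiplication by the normalized adjacency operator $L$ in a constant number of layers and then repeats. No rate is stated, but Jackson's theorem turns it into an error $O(T^{-s})$ for a filter $h(L)x$ with $h\in C^s$. Later work strengthened the expressivity result to universality, again without rates [5].

We ask how far this approximation theorem can be improved. The usual source of depth lower bounds, large diameter, is of no use here. A dense graph may have diameter two, and one IGN layer already pools over all nodes. Counting arguments do not apply either, since the width is unrestricted.

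**Contributions.**

- We prove matching upper and lower bounds on the error at depth $T$ (Theorems 4.1 and 4.2). On finite graphs they are tight jointly in the depth, the number of nodes and the minimum degree. The construction of [1] is optimal up to depth $1/c$ and can be improved polynomially beyond it.
- We bound the number of rounds in which color refinement is far from stable (Proposition 3.2). This drives the upper bounds.
- We separate 2-IGNs from all Krylov methods, and from IGNs of order three or more (Section 5).

| Inputs | Krylov methods | 2-IGN | $k$-IGN, fixed $k\ge3$ |
|---|---|---|---|
| All graphons | $\Omega(T^{-3s/2})$ | $\Theta(T^{-3s/2})$ | $e^{-\Theta(T)}$ |
| $n$ nodes, $\log^2 n\le T\le\kappa n$ | $\Omega(T^{-3s/2})$ | $\Theta\big((T^{-2}\log\frac nT)^s\big)$ | $O(2^{-sT})$ |
| Lipschitz graphons | $\Omega(T^{-5s/2})$ | $\Theta(T^{-3s})$ | $e^{-\Theta(T)}$ |

*Table 1. Worst-case error at depth $T$ when normalized degrees are bounded below by a constant. Here $\kappa>0$ is a small absolute constant.*

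## 2 Preliminaries

### 2.1 Notations

An *input* $G=(W,x)$ lives on a probability space $(\Omega,\mu)$. This is either $[n]$ with the uniform measure (a weighted graph) or $[0,1]$ with Lebesgue measure (a graphon). The kernel $W:\Omega^2\to[0,1]$ is symmetric and measurable, and $x:\Omega\to\mathbb R$ is a signal.

We write $Wf(u)=\int W(u,v)f(v)\,d\mu(v)$ and $d=W\mathbf 1$. The operator $L$ has kernel $W(u,v)/\sqrt{d(u)d(v)}$. On a graph it is the normalized adjacency matrix. It is self-adjoint and $\|L\|\le1$. For functions, $\|\cdot\|$ is the $L^2(\mu)$ norm, which is the root mean square error used in [1].

### 2.2 Invariant Graph Network

A $k$-IGN of depth $T$ takes $[W,\mathrm{Diag}(x)]$ and applies $T$ affine equivariant layers to tensors of order at most $k$, with a ReLU between consecutive layers. It returns a function on $\Omega$.

Each layer mixes channels and combines basis maps. A basis map restricts to a slice where some indices coincide, averages over some axes, and replicates the result on a slice of the output [1, 3]. For $k=2$, these maps are built from transposition, reading and writing the diagonal, averaging, and replication. Integrals replace averages on graphons. A network is in *IGN-small* if it commutes with replacing a graph by its step graphon.

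### 2.3 Assumptions

Fix $0<c\le1/4$, $0<\alpha\le1$, $A\ge1$ and an integer $s\ge1$.

**AS1.** $|x|\le1$ and $d\ge c$.

**AS2.** The signal $x$ and all rows $W(\cdot,v)$ are $\alpha$-Hölder with constant $A$.

**AS3.** The filter lies in $\mathcal B_s=\{h\in C^s(\mathbb R):|h^{(j)}|\le1\text{ for }0\le j\le s\}$.

Let $\mathcal G(n,c)$ be the weighted graphs with at most $n$ nodes satisfying AS1. Let $\mathcal G(\infty,c)$ be the graphons satisfying AS1, and let $\mathcal H_\alpha$ be the graphons satisfying AS1 and AS2. For a class $\mathcal C$, define
$$\mathrm{Err}^{(k)}_T(\mathcal C)=\sup_{h\in\mathcal B_s}\ \inf_\Phi\ \sup_{G\in\mathcal C}\|\Phi(G)-h(L)x\|,$$
where $\Phi$ ranges over $k$-IGNs of depth at most $T$ and any width. We omit the superscript when $k=2$. Finally, put
$$\rho(T)=\min\Big\{1,\ \frac1{\sqrt{cT}},\ \frac{\log(2+n/T)}{cT}\Big\},$$
with the last term dropped when $n=\infty$.

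Constants in $\lesssim$ and $\asymp$ may depend on $s$. For $\mathcal H_\alpha$, and in Theorem 5.2, they may also depend on $\alpha,A,c$.

We use two classical facts.

- *Jackson's theorem.* For $h\in\mathcal B_s$ and $\Lambda\ge1$, there is a polynomial of degree at most $\Lambda$ within $O(\Lambda^{-s})$ of $h$ on $[-1,1]$. There is also such a trigonometric polynomial, with coefficients $O(1)$.
- *Rudin–Shapiro signs* [19]. There are $\eta_j=\pm1$ with $|\sum_{j<N}\eta_jz^j|\le5\sqrt N$ for all $N$ and all $|z|=1$. The bound is $\sqrt{2N}$ when $N$ is a power of two.

## 3 Near-Stability of Color Refinement

Let $\mathcal A_0$ be the formal polynomials in $x$ and $d$. Let $\mathcal A_{t+1}$ be the polynomials in the expressions $f$ and $Wf$ with $f\in\mathcal A_t$. On an input $G$, each expression $f$ evaluates to a function $f_G$, bounded uniformly in $G$.

Let $\mathcal F_t$ be the $\sigma$-algebra generated by $\{f_G:f\in\mathcal A_t\}$. Let $E_t$ be the conditional expectation onto it, and set $E_{-1}=0$. On a simple graph, $\mathcal F_t$ is the partition after $t$ rounds of color refinement started from $(x,d)$.

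By the monotone class theorem, $\{f_G:f\in\mathcal A_t\}$ is dense in $L^2(\mathcal F_t)$. Since $d$ is $\mathcal F_0$-measurable,
$$L\big(L^2(\mathcal F_t)\big)\subseteq L^2(\mathcal F_{t+1}).\tag{1}$$

**Definition 3.1.** The *defect* of round $t$ is $b_t=\|(I-E_t)LE_t\|$.

The defect vanishes exactly when the coloring is stable. Exact stability can take $n-1$ rounds [10], but few rounds can have a large defect.

**Proposition 3.2.** *There is a constant $C$ such that, for every $\ell\ge1$:*

*(a) on $\mathcal G(n,c)$ with $n\le\infty$, fewer than $\ell$ rounds $j\ge2$ have $b_j>C\rho(\ell)$;*

*(b) on $\mathcal H_\alpha$, fewer than $\ell$ rounds $j\ge2$ have $b_j>C\ell^{-1-\alpha}$.*

A round with a large defect produces a martingale difference that is an average of rows of $L$. Each such difference reveals information about the position of a random node, and the available information is limited. The next lemma makes this precise without losing a logarithm.

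**Lemma 3.3.** *Let $w_1,\dots,w_\ell$ be martingale differences on $(\Omega,\mu)$ with $|w_i|\le B$ and $\|w_i\|_1=\delta$. Suppose that for each $\theta\in(0,B]$ the space can be cut into $N(\theta)$ cells of equal measure, on each of which every $w_i$ oscillates by at most $\theta/2$. Then*
$$\ell\delta\le4\int_0^B\log_2\Big(1+\frac{4\delta N(\theta)}\theta\Big)\,d\theta .$$

Both proofs are in Section 8.1.

## 4 Optimal Depth of 2-IGN

**Theorem 4.1 (graphs and graphons).** *There is an absolute constant $\kappa>0$ such that, for $n\le\infty$ and $1\le T\le\kappa n$,*
$$\mathrm{Err}_T(\mathcal G(n,c))\asymp\big(\rho(T)/T\big)^s .$$
*The lower bound holds on a regular simple graph with a $\pm1$ signal, or on its step graphon when $n=\infty$.*

**Theorem 4.2 (Hölder graphons).** *For all $T\ge1$, $\ \mathrm{Err}_T(\mathcal H_\alpha)\asymp T^{-(2+\alpha)s}$.*

Both upper bounds are attained in IGN-small. For $s=1$ and fixed $c$, error $\varepsilon$ therefore requires depth $\Theta(\varepsilon^{-2/3})$ on all graphons and $\Theta(\varepsilon^{-1/3})$ on Lipschitz graphons.

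### 4.1 Positive Result

Let $L_t=E_tLE_t$. This is $L$ on the coarse graph whose super-nodes are the color classes. A single small defect makes filtering on the coarse graph accurate, and $\ell$ small defects gain a further factor $\ell^{-s}$.

**Lemma 4.3.** *Let $\ell\ge1$, $t=2\ell+2$ and $\beta\ge t^{-2}$. If fewer than $\ell$ rounds $j\ge2$ have $b_j>\beta$, then $\|h(L)x-h(L_t)x\|\lesssim(\beta/\ell)^s$ for all $h\in\mathcal B_s$.*

The coloring depends discontinuously on the input, so a network cannot simply compute $L_t$. Nevertheless, one network is as accurate over the whole class.

**Lemma 4.4.** *Let $\mathcal C$ be $\mathcal G(n,c)$ with $n\le\infty$, or $\mathcal H_\alpha$. Suppose $\|h(L)x-h(L_t)x\|\le\varepsilon$ on $\mathcal C$. For every $\varepsilon'>\varepsilon$, some 2-IGN of depth $t+4$ in IGN-small has error at most $\varepsilon'$ on $\mathcal C$.*

These lemmas are proved in Section 8.2.

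*Proof of the upper bounds.* For $T<14$, the zero network has error at most 1, which suffices. Otherwise take $\ell=\lfloor(T-6)/2\rfloor\ge T/4$ and $t=2\ell+2$. Let $\beta=C\rho(\ell)$ or $\beta=C\ell^{-1-\alpha}$, as in Proposition 3.2, with $C\ge 1$. Then $\beta\ge t^{-2}$ and $\rho(\ell)\asymp\rho(T)$, so Lemmas 4.3 and 4.4 give the bounds. ∎

### 4.2 Negative Result

We embed a long cycle in the action of $L$, in such a way that a network can discover only one new position in each direction per layer.

**Definition 4.5.** An input carries a *chain* of length $M\ge32$ and strength $b\in(0,1]$ if there are orthonormal functions $e_j$, $j\in\mathbb Z_M$, such that
$$Le_j=b(e_{j-1}+e_{j+1}),\qquad x=\sum_ja_je_j,\qquad\Big|\sum_{j=0}^{M-1}a_jz^j\Big|^2\le2\|x\|^2\quad(|z|=1).$$
The chain is *hidden* if $W(u,u)$ is constant and there are measure-preserving involutions $\sigma_j$ of $\Omega$ such that:

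1. $e_j\circ\sigma_j=-e_j$, and $x\circ\sigma_j=x$ whenever $a_j=0$;
2. if $\sigma_ju\ne u$, then $W(\sigma_ju,\sigma_{j-1}\sigma_{j+1}v)=W(u,v)$ for all $v$.

**Lemma 4.6.** *Given a chain and a subspace $U\subseteq L^2(\mu)$ with $\dim U\le M/16$, some $h\in\mathcal B_s$ satisfies $\mathrm{dist}(h(L)x,U)\gtrsim(b/M)^s\|x\|$.*

**Lemma 4.7.** *Suppose a hidden chain has $a_j=0$ outside $\{0,\dots,r-1\}$. The output of every 2-IGN of depth at most $T$ is orthogonal to each $e_j$ whose index is at cyclic distance more than $T$ from this set.*

These lemmas are proved in Section 8.3. Let $U$ be the span of the remaining $e_j$, of which there are at most $r+2T$. Projecting a network's output onto the span of the chain places it in $U$ and does not increase its error. Hence a hidden chain with $r+2T\le M/16$ gives
$$\mathrm{Err}_T\gtrsim(b/M)^s\|x\|.\tag{2}$$
It remains to construct the strongest possible hidden chains.

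*Proof of the lower bound in Theorem 4.1.*

**The graph.** Let $r$ be a power of two and let $m\le q\le r/4$ be integers. The nodes are the pairs $(p,\xi)\in\mathbb Z_r\times\{\pm1\}^m$, with bits indexed by $0,\dots,m-1$. The nodes with a given $p$ form a *gadget*.

Set $M=rm$. For $j=ir+i'$ with $0\le i<m$ and $0\le i'<r$, put $i_j=i$ and $p_j=(2i+1)i'\bmod r$. Then $p_{j+1}-p_j=2i_j+1$ for all $j\in\mathbb Z_M$. Each pair $(p,i)$ occurs exactly once as $(p_j,i_j)$. Since all offsets are less than $r/2$, the unordered pairs $\{p_j,p_{j+1}\}$ are distinct. So this closed walk repeats no step, and it uses a fresh bit on each visit to a gadget.

There are two kinds of edges.

- For each $j$, join $(p_j,\xi)$ to $(p_{j+1},\xi')$ when $\xi_{i_j}=\xi'_{i_{j+1}}$.
- For each $p$ and each $m\le i<q$, join gadgets $p$ and $p+2i+1$ completely.

The graph is simple and regular, with $d=(2q-m)/r\ge q/r$.

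**The chain.** The functions $e_j(p,\xi)=\sqrt r\,\mathbf 1[p=p_j]\,\xi_{i_j}$ are orthonormal. Bit $i_j$ of gadget $p_j$ affects only the edges to gadgets $p_{j\pm1}$. Averaging over it gives $We_j=(e_{j-1}+e_{j+1})/(2r)$. Since $L=W/d$, the strength is
$$b=\frac1{2(2q-m)}\ge\frac1{4q}.$$
Take $x=r^{-1/2}\sum_{j<r}\eta_je_j$, that is, $x(p,\xi)=\eta_p\xi_0$. The Rudin–Shapiro bound shows that this is a chain with $\|x\|=1$.

Let $\sigma_j$ flip bit $i_j$ in gadget $p_j$. Condition 1 is immediate. For condition 2, let $u$ lie in gadget $p_j$. If $v$ lies in gadget $p_{j\pm1}$, both compared bits flip. Otherwise $v$ is fixed, and $W(u,v)$ does not depend on the flipped bit of $u$. So the chain is hidden. The same holds for the step graphon, with $\sigma_j$ permuting intervals.

**The parameters.** Choose
$$m=\max\Big\{32,\ \Big\lfloor\min\{\sqrt{cT},\ \tfrac12\log_2(n/T)\}\Big\rfloor\Big\}.$$
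Let $r$ be the least power of two with $r\ge\max\{64T/m,4m\}$, and let $q=\max\{m,\lceil cr\rceil\}$. Then $q\le r/4$, $d\ge c$ and $r+2T\le M/16$.

Since $m^2\lesssim T$, we have $r\asymp T/m$ and $M\asymp T$. For finite $n$, the number of nodes is $r2^m\lesssim T\max\{2^{32},\sqrt{n/T}\}$, which is at most $n$ when $\kappa$ is small. Finally,
$$q\lesssim m+\frac{cT}m\lesssim\max\Big\{1,\ \sqrt{cT},\ \frac{cT}{\log(2+n/T)}\Big\}=\frac1{\rho(T)}.$$
Thus $b\gtrsim\rho(T)$, and (2) finishes the proof. ∎

*Proof of the lower bound in Theorem 4.2.* Let $I_0=[0,1/2)$, and cut the rest of $[0,1]$ into equal intervals $I_1,\dots,I_{M-1}$. Let $e_j$ be one full period of a sine on $I_j$, zero elsewhere, with $\|e_j\|=1$. Put $x=e_0/(8\pi)$ and
$$W(u,v)=\frac12+\frac b2\sum_{j\in\mathbb Z_M}\big(e_j(u)e_{j+1}(v)+e_{j+1}(u)e_j(v)\big).\tag{3}$$
Each $e_j$ has supremum $O(M^{1/2})$ and Hölder constant $O(M^{1/2+\alpha})$. For fixed $v$, at most two terms in (3) are nonzero. Hence $(W,x)\in\mathcal H_\alpha$ when $b$ is a small constant times $M^{-1-\alpha}$.

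Here $d=1/2$ and $L=2W$, so the $e_j$ form a chain of strength $b$. Let $\sigma_j$ reflect the interior of $I_j$. For $u\in I_j$ we have $W(u,v)=\frac12+\frac b2e_j(u)(e_{j-1}(v)+e_{j+1}(v))$, so the chain is hidden. Apply (2) with $r=1$ and $M=48T$. ∎

**Remark 4.8 (other architectures).** The proof of Lemma 4.7 applies whenever the new state of $u$ is a function of its old state $z(u)$ and of the law of $(W(u,v),z(v))$ for $v\sim\mu$. The lower bounds therefore hold for any continuous activation. They also hold for message passing, virtual nodes and self-attention in any combination, provided no positional encodings or random features are supplied.

## 5 Comparison with Krylov Methods and Higher Order IGN

A *Krylov method* of depth $T$ returns a vector in $\mathcal K_T=\mathrm{span}\{x,Lx,\dots,L^Tx\}$. Its coefficients may depend on the input in any way. This covers polynomial filters and the Lanczos method.

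**Theorem 5.1.** *For every $T$, some input in $\mathcal G(65T,c)$ and some $h\in\mathcal B_s$ satisfy $\mathrm{dist}(h(L)x,\mathcal K_T)\gtrsim T^{-3s/2}$. Some input in $\mathcal H_\alpha$ and some $h\in\mathcal B_s$ satisfy $\mathrm{dist}(h(L)x,\mathcal K_T)\gtrsim T^{-(3/2+\alpha)s}$.*

So for fixed $c$, on $\mathcal H_\alpha$ and on graphs of size polynomial in $T$, nonlinear 2-IGNs are polynomially more accurate than every Krylov method.

Raising the tensor order has a much larger effect.

**Theorem 5.2.** *For every $k\ge3$,*
$$(3k+1)^{-(2+\alpha)sT}\lesssim\mathrm{Err}^{(k)}_T(\mathcal H_\alpha)\le\mathrm{Err}^{(k)}_T(\mathcal G(\infty,c))\lesssim2^{-sT}.$$

Both theorems are proved in Section 8.4.

## 6 Related Work

**Approximation by IGNs.** The closest results are the qualitative theorems of [1, 2] and of Herbst and Jegelka [5]. The link between IGNs and Weisfeiler–Leman tests is known [4, 12]. The upper bound in Theorem 5.2 is repeated squaring with the matrix product of [4].

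**Depth of GNNs.** Loukas [11] bounds the product of depth and width from below, whereas our bounds allow any width. Recent work compares spectral and message passing networks [20], and studies approximation limits on lattices [21] and power grids [22]. We know of no earlier sharp depth rates for nonlinear networks on dense graphs or graphons.

**Color refinement.** Kiefer and McKay [10] count the rounds needed for exact stability. Refinement on graphons, and compactness arguments like the one in Lemma 4.4, appear in [7, 8, 9].

The term $(c\ell)^{-1/2}$ in Proposition 3.2 comes from an energy argument in the style of [14]. Lemma 3.3 is related to Hopcroft's smaller-half argument [15] and to Neyman's entropy bound for martingales [16]. Our gadgets, and the moving of cuts in Theorem 5.2, follow ideas of Cai, Fürer and Immerman [13].

**Matrix functions.** The iterated integral in Lemma 4.3 is a Lieb–Robinson type estimate [17]. Bounds of this kind for Krylov approximations of the exponential go back to [18].

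## 7 Concluding Remarks

We have determined how far the approximation of spectral filters by 2-IGNs can be improved. The optimal error at depth $T$ is $(b/T)^s$, where $b$ is the largest defect that color refinement can sustain for about $T$ rounds.

The results have two limitations. The hard filter depends on $T$, as is usual for a worst-case rate over a smoothness class. The upper bounds use compactness and give no bound on the width. It is open whether width polynomial in $T$ suffices to beat Krylov methods.

## 8 Missing Proofs

### 8.1 Missing Proofs from Section 3

*Proof of Lemma 3.3.* Let $(\mathcal E_i)$ be the filtration, and write $P$ for $\mu$. Fix $\theta$ and define
$$R_i=\{P(w_i>0\mid\mathcal E_{i-1})\le\tfrac12\},\qquad A_i(\theta)=R_i\cap\{w_i>\theta\}.$$
Let $Z$ be the cell containing a random point. Let $\pi_i$ be the conditional law of $Z$ given $\mathcal E_i$, and let $H_i$ be its entropy in bits.

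Let $S_i$ be the set of cells meeting $\{w_i>\theta\}$. On these cells $w_i>\theta/2$, so Markov's inequality gives $|S_i|\le K:=2\delta N(\theta)/\theta$. On $A_i(\theta)$ we have $\pi_i(S_i)=1$ and $\pi_{i-1}(S_i)\le1/2$. Therefore, on that event,
$$H_i\le\log_2K\qquad\text{and}\qquad\mathrm{KL}(\pi_i\,\|\,\pi_{i-1})\ge1.$$
Since $(\pi_i)$ is a martingale,
$$\mathbb E[H_{j-1}-H_j\mid\mathcal E_{j-1}]=\mathbb E[\mathrm{KL}(\pi_j\|\pi_{j-1})\mid\mathcal E_{j-1}]\ge P(A_j(\theta)\mid\mathcal E_{j-1}).$$

Let $I$ be the first index for which $A_I(\theta)$ occurs. If $K<1$, no such index exists. Otherwise, telescoping on the event $\{I=i\}\in\mathcal E_i$ gives
$$\sum_{j>i}P(I=i,\ A_j(\theta))\le\mathbb E[H_i;\,I=i]\le P(I=i)\log_2K.$$
Adding the first occurrence, in either case we get $\sum_iP(A_i(\theta))\le\log_2(1+2K)$.

Because $w_i$ has conditional mean zero and $R_i\in\mathcal E_{i-1}$,
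$$\mathbb E[|w_i|;R_i]=2\,\mathbb E[w_i^+;R_i]=2\int_0^BP(A_i(\theta))\,d\theta.$$
Outside $R_i$ we have $P(w_i<0\mid\mathcal E_{i-1})\le1/2$, so the same argument applies there to $-w_i$. Adding the two bounds proves the lemma. ∎

*Proof of Proposition 3.2.* Suppose $\ell$ rounds $j\ge2$ have $b_j>\beta>0$. We bound $\beta$. Clearly $\beta<1$.

Put $\Delta_j=E_j-E_{j-1}$. By (1), $(I-E_j)LE_j=\Delta_{j+1}L\Delta_j$. These blocks are orthogonal in the Hilbert–Schmidt inner product, so
$$\ell\beta^2\le\|L\|_{HS}^2=\iint\frac{W(u,v)^2}{d(u)d(v)}\le\frac1c\iint\frac{W(u,v)}{d(u)}=\frac1c.$$
This gives the first two terms of $\rho$.

Now fix one of the $\ell$ rounds $j$ and let $Q=E_{j+1}-E_{j-1}$. The compact self-adjoint operator $QLQ$ has norm at least $b_j$. So it has an eigenfunction $g=Qg$ with $\|g\|_1=1$ and an eigenvalue of modulus at least $b_j$. Put $w=Lg$. It has three properties.

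- Since $Q$ has norm at most 2 on $L^1$, we have $\|w\|_1\ge b_j/2$.
- By (1), $w$ is $\mathcal F_{j+2}$-measurable. Also $E_{j-2}w=0$, because $\langle f,Lg\rangle=\langle Lf,g\rangle=0$ for $f\in L^2(\mathcal F_{j-2})$.
- Since $\|g\|_1=1$, we have $|w|\le1/c$. On $\mathcal H_\alpha$, $w$ inherits the $O(1)$ Hölder constant of the rows of $L$.

Keep $\ell'=\lceil\ell/4\rceil$ rounds that are congruent modulo 4. Their functions $w$ are martingale differences. Scale them down so that each has $L^1$ norm $\delta=\beta/2$, and apply Lemma 3.3 with $B=1/c$.

(a) For finite $n$, use single nodes as cells. With $y=c\ell'\delta$, the lemma gives
$$y\le4\int_0^1\log_2\Big(1+\frac{4ny}{\ell'\theta}\Big)d\theta\le4\log_2\Big(1+\frac{4n}{\ell'}\Big)+4\log_2(1+y)+6.$$
Hence $y\lesssim\log(2+n/\ell)$, which gives the third term of $\rho$.

(b) Use $N(\theta)\lesssim\theta^{-1/\alpha}$ equal intervals. Then
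$$\ell'\delta\lesssim\int_0^\infty\log\big(1+C\delta\theta^{-1-1/\alpha}\big)\,d\theta\lesssim\delta^{\alpha/(1+\alpha)},$$
so $\delta\lesssim\ell^{-1-\alpha}$. ∎

### 8.2 Missing Proofs from Section 4.1

*Proof of Lemma 4.3.* Let $y(\tau)=e^{i\tau L_t}x$ and $\varphi_j(\tau)=\|(I-E_j)y(\tau)\|$. For $0\le j<t$, put $Q=I-E_j$. By (1),
$$(Qy)'=i\,QL_tQ\,(Qy)+i\,QLE_j(I-E_{j-1})y,\qquad Qy(0)=0.$$
The operator $QL_tQ$ is self-adjoint. So for $\tau\ge0$, Duhamel's formula gives $\varphi_j(\tau)\le b_j\int_0^\tau\varphi_{j-1}$. Also $\varphi_j\le\varphi_{j-1}\le1$.

At least $\ell$ of the rounds $2,\dots,t-1$ have $b_j\le\beta$. Use the integral bound at $\ell$ of them and monotonicity at the others. This gives $\varphi_{t-1}(\tau)\le(\beta|\tau|)^\ell/\ell!$, and the argument for negative $\tau$ is the same.

Next, $(L-L_t)y=(I-E_t)L(I-E_{t-1})y$ has norm at most $\varphi_{t-1}$. Set $\Lambda=\ell/(2e\beta)$. A second use of Duhamel's formula gives, for $|\tau|\le\Lambda$,
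$$\|e^{i\tau L}x-e^{i\tau L_t}x\|\le|\tau|\,(e\beta|\tau|/\ell)^\ell\le\Lambda2^{-\ell}.$$

If $\Lambda<1$, the lemma is trivial. Otherwise replace $h$ by its trigonometric Jackson approximation of degree at most $\Lambda$. This gives
$$\|h(L)x-h(L_t)x\|\lesssim\Lambda^{-s}+\Lambda^22^{-\ell}.$$
Since $\Lambda\le\ell t^2\le16\ell^3$, the second term is $O(\Lambda^{-s})$. ∎

*Proof of Lemma 4.4.*

**Step 1: compactness.** Call the numbers $\int f_G$, for $f\in\bigcup_j\mathcal A_j$, the *moments* of $G$. They are linear combinations of the signal-weighted tree densities
$$\int\prod_ix(u_i)^{k_i}\prod_{ij\in E(\text{tree})}W(u_i,u_j).$$
Give $\mathcal C$ the coarsest topology in which all moments are continuous. Then $\mathcal C$ is compact. For finite $n$ this follows from Heine–Borel, and for $\mathcal H_\alpha$ from Arzelà–Ascoli.

For $\mathcal G(\infty,c)$ we use two published facts. Graphons with signals bounded by 1 form a compact space under the cut distance [6]. Signal-weighted densities of simple graphs are continuous in that distance [5]. The condition $d\ge c$ passes to limits, since convergence of moments implies weak convergence of the law of $d$.

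Approximate $h$ on $[-1,1]$ and $\lambda^{-1/2}$ on $[c,1]$ by polynomials. This shows that $h(L)x$ is an $L^2$ limit of expressions $f_G$, uniformly over $\mathcal C$. Hence $G\mapsto\|g_G-h(L)x\|$ is continuous for every expression $g$.

**Step 2: inputs with equal moments.** Let $\pi(G)$ list the moments of $\mathcal A_{t+1}$, with the product topology. Suppose $\pi(G')=\pi(G)$. Then the map $f_G\mapsto f_{G'}$, for $f\in\mathcal A_t$, extends to a unitary map between the two spaces $L^2(\mathcal F_t)$.

This map sends $x$ to $x'$. It intertwines multiplication by $d$, and hence by $d^{-1/2}$. It also intertwines $E_tWE_t$, because $\langle g,Wf\rangle$ is a moment of $\mathcal A_{t+1}$. So it intertwines $L_t$.

Fix $\varepsilon<\varepsilon''<\varepsilon'$. For each $G$, choose $g\in\mathcal A_t$ with $\|g_G-h(L_t)x\|<\varepsilon''-\varepsilon$. The same inequality holds for every $G'$ with $\pi(G')=\pi(G)$. By the hypothesis, the open set
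$$O_G=\{G'\in\mathcal C:\|g_{G'}-h(L')x'\|<\varepsilon''\}$$
contains all these $G'$.

**Step 3: gluing.** The set $\pi(\mathcal C\setminus O_G)$ is compact and does not contain $\pi(G)$. So some continuous nonnegative function of finitely many coordinates is positive at $\pi(G)$ and vanishes on this set.

By compactness, finitely many of these functions have a sum bounded away from zero on $\pi(\mathcal C)$. Normalize them to a partition of unity $\psi_i$, with corresponding expressions $g^i$. By convexity of the norm,
$$\Psi(G)=\sum_i\psi_i(\pi(G))\,g^i_G$$
has error less than $\varepsilon''$ on $\mathcal C$.

**Step 4: implementation.** The network stores $(W(u,v),z(u),z(v))$, where $z$ lists the node features computed so far. The first layer provides $z=(x,d)$.

A ReLU and one further layer can uniformly approximate any continuous function of the stored channels, average it over $v$ or over $(u,v)$, and replicate the result. This is the universal approximation theorem for one hidden layer. Old channels are carried along using $a=a^+-(-a)^+$.

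We use $t+1$ such steps for the finitely many expressions $Wf$ that occur in $\Psi$, one step for the moments, and one for $\Psi$ itself. All values stay in compact sets, so the accumulated error can be made less than $\varepsilon'-\varepsilon''$. The depth is $t+4$.

After reading $x$, the network never treats the diagonal separately. So it commutes with passing to step graphons. ∎

### 8.3 Missing Proofs from Section 4.2

*Proof of Lemma 4.6.* On the span of the chain, the distinct eigenvalues of $L$ are $\lambda_\nu=2b\cos(2\pi\nu/M)$ for $0\le\nu\le M/2$. Let $x_\nu$ be the corresponding components of $x$. Each eigenspace contains at most two Fourier modes, so $\|x_\nu\|^2\le4\|x\|^2/M$.

Let $V=\{\nu:M/32\le\nu\le15M/32\}$. At most $M/16+2\le M/8$ indices lie outside $V$, so $\sum_{\nu\in V}\|x_\nu\|^2\ge\|x\|^2/2$. For $\nu\in V$,
$$|\lambda_\nu-\lambda_{\nu\pm1}|=4b\,\sin\frac\pi M\,\sin\frac{\pi(2\nu\pm1)}M\ge\gamma:=\frac b{2M}.$$

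Let $y=\sum_{\nu\in V}\epsilon_\nu x_\nu$ with independent random signs, and let $P_U$ be the projection onto $U$. The $x_\nu$ are orthogonal, so
$$\mathbb E\|P_Uy\|^2=\sum_{\nu\in V}\|P_Ux_\nu\|^2\le\frac{4\|x\|^2}M\dim U\le\frac{\|x\|^2}4.$$
Hence some choice of signs has $\mathrm{dist}(y,U)\ge\|x\|/2$.

Fix $\phi\in\mathcal B_s$ supported in $(-1/2,1/2)$ with $\phi(0)>0$, and set
$$h(\lambda)=\gamma^s\sum_{\nu\in V}\epsilon_\nu\,\phi\big((\lambda-\lambda_\nu)/\gamma\big).$$
The supports are disjoint and $\gamma\le1$, so $h\in\mathcal B_s$. Finally, $h(L)x=\gamma^s\phi(0)\,y$. ∎

*Proof of Lemma 4.7.* Let $J_t$ be the set of indices at distance more than $t$ from $\{0,\dots,r-1\}$. We claim that after $t$ layers there is a vector-valued function $z_t$ on $\Omega$ with three properties.

- $z_t\circ\sigma_j=z_t$ for all $j\in J_t$.
- Order-one channels, and the diagonals of order-two channels, are functions of $z_t(u)$.
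- Off the diagonal, each order-two channel has the form $F(W(u,v),z_t(u),z_t(v))$.

For $t=0$ take $z_0=x$, using that $W(u,u)$ is constant. Activations, biases, channel mixing, transposition, replication, diagonal operations and global averages all preserve these forms. The only new node features are row and column averages.

Since $W$ is symmetric, each such average is a function of $z_t(u)$, coming from the diagonal entry, plus a term
$$f(u)=\int F(W(u,v),z_t(u),z_t(v))\,d\mu(v).$$
Append these terms to $z_t$ to obtain $z_{t+1}$.

If $j\in J_{t+1}$, then $j-1$, $j$ and $j+1$ all lie in $J_t$. Suppose $\sigma_ju\ne u$. In the integral for $f(\sigma_ju)$, substitute $v\mapsto\sigma_{j-1}\sigma_{j+1}v$. Condition 2 and the invariance of $z_t$ give $f(\sigma_ju)=f(u)$. This proves the claim.

For $j\in J_T$, the output is therefore even under $\sigma_j$, while $e_j$ is odd. So they are orthogonal. ∎

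### 8.4 Missing Proofs from Section 5

*Proof of Theorem 5.1.* Let $M=32T$ and $e_j(u)=\epsilon_j\sqrt2\cos(2\pi(j+1)u)$ for $0\le j<M$. Choose the signs so that $\epsilon_j\epsilon_{j+1}=\eta_j$ for $j<M-1$. Define $W$ by (3), and take $x=e_0/9$.

Apart from one bounded term, $\sum_je_j(u)e_{j+1}(v)$ equals
$$\sum_\pm\mathrm{Re}\Big(e^{2\pi i(u\pm2v)}\sum_{j<M-1}\eta_je^{2\pi ij(u\pm v)}\Big)=O(\sqrt M).$$
The full sum is a trigonometric polynomial of degree at most $M$ in each variable. By Bernstein's inequality, its Hölder constant is $O(M^{1/2+\alpha})$.

So when $b$ is a small multiple of $M^{-1/2-\alpha}$, we get an input in $\mathcal H_\alpha$ with a chain of strength $b$. When $b$ is a small multiple of $M^{-1/2}$, the kernel still takes values in $[0,1]$, and we restrict it to the grid with $2M+1$ points. There the $e_j$ remain orthonormal with mean zero, so we get a chain in $\mathcal G(65T,c)$.

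In both cases $\dim\mathcal K_T\le M/16$, and Lemma 4.6 applies. ∎

*Proof of Theorem 5.2.* **Upper bound.** The kernel $K_a$ of $L^a$ is bounded by $c^{-2}$ for all $a\ge1$, and
$$K_{a+a'}(u,v)=\int K_a(u,w)K_{a'}(w,v)\,d\mu(w).$$
An order-three layer approximates this by an entrywise product followed by an average. Each layer thus doubles the range of available powers. Depth $T$ reaches every polynomial filter of degree $2^{T-O(1)}$, and Jackson's theorem gives the bound. The argument applies equally to finite graphs.

**Lower bound.** Put $R_t=(3k+1)^t$. Use the input from the proof of Theorem 4.2 with $M=144R_T$. Say that $u\in I_j$ has *position* $j$. For half-integers $a,a'\in(0,M)$, let $\sigma_{a,a'}$ be the product of the $\sigma_j$ with $j$ between $a$ and $a'$.

We claim that after $t$ layers every channel $H$ satisfies
$$H(\sigma_{a,a'}u_1,\dots,\sigma_{a,a'}u_p)=H(u_1,\dots,u_p)$$
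whenever $a$ and $a'$ are at distance more than $R_t$ from $0$, from $M$ and from the positions of all the $u_i$.

For $t=0$, arguments in adjacent intervals are either both reflected or both fixed, and $I_0$ is fixed. So the claim holds.

For the inductive step, note that $\sigma_{a,a'}$ preserves equalities among the arguments. A basis map averages over at most $k$ new points $v_i$. Fix the positions of these points. Each is within $R_t$ of at most one of the $k+1$ values $a,a+3R_t,\dots,a+3kR_t$. So one of these values, $\tilde a$, is farther than $R_t$ from all of them. Choose $\tilde a'$ in the same way.

Since $R_{t+1}=(3k+1)R_t$, both new values are farther than $R_t$ from $0$, from $M$ and from the positions of the $u_i$. Moreover, $\sigma_{\tilde a,\tilde a'}$ agrees with $\sigma_{a,a'}$ on the $u_i$. Substitute $v_i\mapsto\sigma_{\tilde a,\tilde a'}v_i$, which preserves positions and measure, and apply the induction hypothesis. Summing over the positions of the $v_i$ proves the claim.

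For $2R_T+2<j<M-2R_T-2$, take $a,a'=j\pm(R_T+\frac12)$. The claim shows that the output is invariant under $\sigma_j$, and hence orthogonal to $e_j$. At most $9R_T=M/16$ indices remain. As in (2), Lemma 4.6 gives error $\gtrsim(b/M)^s\asymp R_T^{-(2+\alpha)s}$. ∎
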